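# State similarity in deterministic Markov Decision Processes: subquadratic time costs a factor of the horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a bisimulation distance in a deterministic Markov Decision Process (MDP) can be computed without enumerating pairs of states. For $n$ states and horizon $T$, we give an $O(T)$-approximation in time $n^{1.87}\,\mathrm{poly}(T)$. Under the Strong Exponential Time Hypothesis, a factor $T^{1-\eta}$ already requires essentially quadratic time. Beyond this threshold lies an infinite hierarchy: every exponent $1+\delta$ is attainable at a factor polynomial in $T$, but no single polynomial works for all $\delta$. The same algorithms check a proposed graph metric against the true metric on all pairs at once. Determinism is essential: with two successors per action, subquadratic time cannot achieve even a factor $2^{T^{1-\eta}}$. Both the algorithms and the lower bounds come from a connection between bisimulation metrics and additive graph spanners.

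## 1 Introduction

A **deterministic Markov Decision Process** consists of a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $A$ actions, a next-state map $\mathscr N:\mathcal S\times\mathcal A\to\mathcal S$, rewards $\mathcal R:\mathcal S\times\mathcal A\to[0,1]$, and a discount $\gamma\in(0,1)$. The bisimulation distance between two states is the largest discounted sum of reward discrepancies that a common action sequence can produce.

Castro (2020) observed that determinism removes the optimal transport problems from the definition of this metric, and obtained a convergent sampling algorithm and a neural approximant. The first keeps a table of $n^2$ entries. The second has no guarantee, and checking it directly would again involve all pairs. Yet the MDP itself has only $nA$ transitions.

Exact equivalence does not suffer from this gap. Hopcroft and Karp (1971) test it in nearly linear time by discarding pairs whose equivalence follows by transitivity. Now perturb the rewards slightly, which is the situation metrics are meant for. We can still discard pairs, using the triangle inequality, but replacing a pair by a chain of three may triple its bound. Over many steps the loss appears to be exponential.

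We show that in deterministic systems these losses can be made to add, and that the resulting dependence on the horizon $T$ is unavoidable. Our contributions are the following, with all lower bounds under the Strong Exponential Time Hypothesis.

1. **A sharp threshold.** A factor $O(T)$ is achievable in truly subquadratic time, and a factor $T^{1-\eta}$ is not.
2. **A hierarchy.** For a factor $O(T^k)$, the optimal exponent of $n$ lies between $1+\frac1{2^{k+1}-1}$ and $1+\frac3{2k+1}$.
3. **Certification.** In the same running times, a proposed graph metric can be refuted, or certified as an approximate upper bound on all $n^2$ distances.
4. **A separation.** For stochastic systems the subquadratic threshold is nearly exponential in $T$.

## 2 Background

The bisimulation metric $d_\sim$ is the fixed point of

$$\mathcal F(d)(s,t)=\max_{a}\Big(|\mathcal R(s,a)-\mathcal R(t,a)|+\gamma\,\mathcal W_1(d)\big(\mathcal P(s,a),\mathcal P(t,a)\big)\Big),$$

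where $\mathcal P$ is the transition kernel and $\mathcal W_1(d)$ is the optimal transport cost under $d$. It bounds differences of optimal values (Ferns, Panangaden, and Precup 2004).

Let $H=1/(1-\gamma)$, and let $d_T=\mathcal F^T(0)$ be the pseudometric at **horizon** $T$. Then

$$d_T\le d_\sim\le d_T+\gamma^TH,$$

so $T=\lceil H\ln(H/\xi)\rceil$ gives $d_\sim$ up to an additive $\xi$. In a deterministic MDP,

$$d_T(s,t)=\max_{a_0,\dots,a_{T-1}}\ \sum_{j<T}\gamma^j|\mathcal R(s_j,a_j)-\mathcal R(t_j,a_j)|,\tag{1}$$

where $s_j,t_j$ are the trajectories from $s,t$. Dynamic programming computes $d_T$ in time $O(n^2AT)$.

**Definition 1.** An **$\alpha$-approximation** receives an MDP, $T$, and two states, and returns a number in $[d_T(s,t),\,\alpha\,d_T(s,t)]$.

Arithmetic and rounding have unit cost. The notation $\tilde O$ hides logarithms. The notation $O^*$ also hides polynomials in $T$ and in the accuracy parameter $1/\varepsilon$, whose degree may depend on a fixed integer $k$.

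The **Strong Exponential Time Hypothesis** (SETH; Impagliazzo and Paturi 2001) states that for every $\delta>0$ there is a $w$ such that no randomized algorithm decides $w$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$.

## 3 Certifying distances without enumerating pairs

View a set of state pairs as an unweighted graph $G$, each edge of which asserts that its endpoints are within distance $\tau$. An action maps paths to paths, so it never increases graph distances. It is the number of edges that grows, and we control it as follows.

**Definition 2.** For positive integers $L,b$, an **$(L,b)$-sparsifier** takes a graph $G$ and returns a subgraph $F$ on the same vertices such that $\mathrm{dist}_F(u,v)\le \mathrm{dist}_G(u,v)+b$ whenever $\mathrm{dist}_G(u,v)\le L$.

The error $b$ is paid once per path, however many of its edges are discarded.

To follow the sum in (1), we attach a counter to each state. Given $\tau>0$ and $0<\varepsilon\le1$, put

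$$\theta=\frac{\varepsilon\tau}{2T},\qquad \kappa=\frac\tau\theta+T,\qquad Q=\lfloor3\kappa L\rfloor+1 .$$

A *move* at time $j$ is a pair $(a,\sigma)\in\mathcal A\times\{\pm1\}$. It acts on $\mathcal S\times\mathbb Z_Q$ by

$$(s,y)\mapsto\Big(\mathscr N(s,a),\ y+\sigma\big\lfloor\gamma^j\mathcal R(s,a)/\theta\big\rfloor\Big).$$

**Algorithm 1.** Let $G_0$ be a copy of $G$ on $\mathcal S\times\{0\}$, with label $D(e)=0$ on each edge. For $j=0,\dots,T-1$:

1. Apply the sparsifier to $G_j$, obtaining $F_j$.
2. Apply every move $(a,\sigma)$ to every edge $e$ of $F_j$. If $e$ has underlying states $u,v$, label its image with $D(e)+\gamma^j|\mathcal R(u,a)-\mathcal R(v,a)|$ and record $e$ as its parent.
3. If a label exceeds $\tau$, follow the parents back, and return the edge of $G$ and the actions found.
4. Otherwise let $G_{j+1}$ consist of the images, dropping loops and keeping one copy of each edge.

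If all $T$ rounds finish, accept.

**Lemma 1.** *Suppose $L\ge(1+1/\varepsilon)bT$. If Algorithm 1 returns an edge $(s,t)$, then $d_T(s,t)>\tau$. If it accepts, then for all states $s,t$,*

$$d_T(s,t)\le(1+\varepsilon)^2\,\tau\,\big(\mathrm{dist}_G(s,t)+bT\big).$$

*Proof.* (Sketch) Along any sequence of moves, the two trajectories stay joined by a path of tested edges. This path gains at most $b$ edges per round. Complete proofs of all results are in the appendix. ∎

## 4 Computing bisimulation metrics in subquadratic time

Standard constructions with constant additive error take at least quadratic time, so we need a faster one. Below, the input graph has $\nu$ vertices and $m$ edges. We set $\omega=2.372$, so that $\mu\times\mu$ matrices can be multiplied in time $O(\mu^\omega)$ (Vassilevska Williams et al. 2024).

**Lemma 2.** *Let $\mu=\lceil\nu^{2/(7-\omega)}\rceil$ and $B=\mu^{4-\omega}$. For every $L$ there is a deterministic $(L,6)$-sparsifier with output size $\tilde O(L\nu^2/\mu)$ and running time $\tilde O\big((m+\nu)\nu/B+L\nu\mu^2\big)$.*

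*Proof.* (Sketch) Group the vertices of large degree into stars. Stars with many neighbours all lie near a small set of vertices, from which we can afford full searches. The other stars form narrow blocks of the adjacency matrix, which we traverse by fast matrix multiplication. ∎

For smaller exponents we use the construction of Thorup and Zwick (2006), with adjustable sampling rates.

**Lemma 3.** *Fix $k\ge1$. Let $q\ge6$ be an integer, and let $\Delta_0,\dots,\Delta_k\ge1$ have product $\nu$. There is a randomized, always correct $(q^k,\,8kq^{k-1})$-sparsifier with expected output size*

$$Z=O\Big(q^k\nu\max_{0\le i\le k}\frac{\Delta_i}{\Delta_0\cdots\Delta_{i-1}}\Big)$$

*and expected running time $O\big((m+\nu)\max_{i\ge1}\Delta_i+Z\big)$.*

**Theorem 1.** *Let $G$ be a graph with $O(n)$ edges on the states of a deterministic MDP, and let $\tau>0$ and $0<\varepsilon\le1$. One can either find an edge $(s,t)$ with actions witnessing $d_T(s,t)>\tau$, or certify that*

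$$d_T(s,t)\le(1+\varepsilon)^2\,\tau\,\big(\mathrm{dist}_G(s,t)+\beta\big)\quad\text{for all }s,t.$$

*This can be done*

* *(a) with $\beta=6T$, in deterministic time $O^*(An^{1.87})$;*
* *(b) with $\beta=O(T^k/\varepsilon^{k-1})$, in expected time $O^*(An^{1+3/(2k+1)})$, for each fixed $k\ge2$.*

For example, $G$ may join neighbouring states that a learned approximant places within $\tau$ of each other. At graph distances above $\beta/\varepsilon$, the certificate loses only a factor $(1+\varepsilon)^3$ relative to the proposed metric $\tau\,\mathrm{dist}_G$. To check a state aggregation, join each state to its representative. A single edge gives the next result.

**Theorem 2.** *Deterministic MDPs admit an $O(T)$-approximation in time $O^*(An^{1.87})$. For each fixed $k\ge2$, they admit an $O(T^k)$-approximation in expected time $O^*(An^{1+3/(2k+1)})$.*

The difficulty lies in real-valued rewards. For rewards in $\{0,1\}$, the first time at which a discrepancy is possible determines $d_T$ within a factor $T$. For real rewards, the direct adaptation of Hopcroft and Karp's method guarantees only a factor $nT$.

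## 5 Limits on approximation

Our hard instances arrange states along a line and proceed in stages. In each stage the actions spell out an assignment to a formula, followed by a claim about that assignment. A state can remember only part of the assignment. Nevertheless, a correct claim about a satisfying assignment stretches the line, and nothing else increases any distance.

Call two integer matrices $x,z$ of the same shape **compatible** if $x^\top x=z^\top z$. We think of $x$ as the assignment and $z$ as the claim.

**Lemma 4.** *Fix $k\ge1$. For each integer $q\ge1$ there are $\ell\le4kq^k$, integer matrices $\Pi_0,\dots,\Pi_\ell$, and offsets $h_0,\dots,h_\ell$. Each $\Pi_p$ has $2^k$ rows, at most $2^k-1$ columns, and entries in $[0,q^{k-1}]$. Each $h_p$ maps compatible pairs with $2^k$ columns to $\{0,\dots,q^{k-1}\}$. They satisfy:*

1. *$\Pi_0$ and $\Pi_\ell$ have $2^{k-1}$ columns each, and $x\mapsto(x\Pi_0,x\Pi_\ell)$ is injective.*
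2. *If $x\Pi_0=z\Pi_0$, then $h_0(x,z)=0$. If $x\Pi_\ell=z\Pi_\ell$, then $h_\ell(x,z)=q^{k-1}$.*
3. *If $x\ne z$, then $h_p(x,z)-h_{p+1}(x,z)\in\{0,1\}$ for every $p<\ell$.*
4. *$h_p(x,z)$ can be computed from $z^\top z$ and $(x\Pi_p)^\top z$, in time polynomial in $q$ and their bit length.*

Thus $p\mapsto p+2h_p(x,z)$ is $1$-Lipschitz for an incorrect claim, and lengthens the line by $2q^{k-1}$ for a correct one.

**Theorem 3.** *Assume SETH, and fix $k\ge1$ and $\eta>0$. There is no $T^{k-\eta}$-approximation for two-action deterministic MDPs with running time*

$$n^{1+\frac1{2^k-1}-\eta}\,\mathrm{poly}(T).$$

*This holds for every choice of discount, on instances with $d_T=d_\sim$.*

*Proof.* (Sketch) A state remembers a fraction $1-2^{-k}$ of the assignment. After $J$ stages, the line has length $\Theta(J^k)$ if the formula is satisfiable, and constant length otherwise. ∎

The bounds on the optimal exponent of $n$ are therefore:

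| Factor | Lower bound (SETH) | Upper bound |
|---|---|---|
| $T^{1-\eta}$ | $2$ | $2$ |
| $O(T)$ | $4/3$ | $1.87$ |
| $O(T^2)$ | $8/7$ | $8/5$ |
| $O(T^k)$ | $1+1/(2^{k+1}-1)$ | $1+3/(2k+1)$ |

The lower exponents also appear in the algorithm. With $\Delta_i=\nu^{2^i/(2^{k+1}-1)}$ in Lemma 3, Algorithm 1 reaches a factor $O(T^k)$ while generating only $O^*(An^{1+1/(2^{k+1}-1)})$ pairs in expectation. The remaining gap is entirely the time spent inside the sparsifier.

Additive approximation is also hard. Since $0\le d_\sim\le H$, the constant answer $H/2$ has error at most $H/2$, and subquadratic time does essentially no better.

**Theorem 4.** *Assume SETH, and fix $0<\eta<1$. No algorithm with running time $n^{2-\eta}\mathrm{poly}(H)$ distinguishes $d_\sim(s,t)\le H^\eta$ from $d_\sim(s,t)\ge(1-\eta)H$ in two-action deterministic MDPs with rewards in $\{0,1\}$.*

By comparison, Castro's on-policy distance under a deterministic policy takes $O(T)$ operations per pair. The quadratic cost comes from the maximization over actions.

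## 6 Stochastic systems

Castro (2020) asks whether the methods for deterministic systems extend to stochastic ones. Theorem 2 does not.

**Theorem 5.** *Assume SETH, and fix $0<\eta<1$. For MDPs with two actions and at most two successors per action, there is no $2^{T^{1-\eta}}$-approximation with running time $n^{2-\eta}\mathrm{poly}(T)$.*

*Proof.* (Sketch) A random transition interpolates between two states. After each stage we can therefore fold the line back onto its endpoints, and the gains multiply. ∎

## 7 Related work

On-the-fly algorithms for bisimulation metrics avoid unnecessary pairs but have no subquadratic worst-case bound (Comanici, Panangaden, and Precup 2012; Bacci et al. 2013). Calo et al. (2024) accelerate the transport computations, and Castro et al. (2021) replace the optimal coupling with an independent one. For general MDPs, a reduction of Suilen and Pérez (2026) has led to a polynomial-time exact algorithm (arXiv:2612.22698). Reasoning up to the triangle inequality is an established proof technique (Bonchi, König, and Petrişan 2018). We know of no earlier subquadratic approximation with a factor polynomial in the horizon.

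Quadratic hardness of exact computation follows from the hardness of intersecting two finite automata (Wehar 2016). A single stage of our construction with $k=1$ is a version of the factor-three gadget for $\ell_\infty$ (Indyk 2001).

Lemma 2 combines the hitting-set arguments of Aingworth et al. (1999) and Dor, Halperin, and Zwick (2000) with matrix multiplication, which Deng et al. (2022) used for additive approximation of shortest paths. Woodruff (2010) gives sparser additive spanners in nearly quadratic time. Near-additive spanners are due to Elkin and Peleg (2004). We claim no novelty for Lemma 3, and prove it only to fix the parameters.

Lemma 4 is modelled on the graphs of Abboud and Bodwin (2017) and Abboud, Bodwin, and Pettie (2018). The convexity argument, the recursive substitution, and the exponents $1+1/(2^k-1)$ come from their bounds on spanner size. Our additions are offsets that a small automaton can evaluate, and the iteration that turns them into lower bounds on running time.

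## 8 Conclusion

Under SETH, escaping quadratic time for state similarity in deterministic MDPs costs a factor of the horizon, up to $T^{o(1)}$. Each exponent above one costs only a polynomial in the horizon, of a degree that must grow as the exponent approaches one.

Two questions remain open. Our time exponents do not match beyond the threshold, and closing the gap may require faster spanner constructions. Also, we approximate a given pair and certify a given metric, but we do not construct an approximation for all pairs. Finally, the polynomial factors in $T$ are large, and we make no claim about practical speed.

## References

* Abboud, A., and Bodwin, G. 2017. The 4/3 additive spanner exponent is tight. *J. ACM*.
* Abboud, A.; Bodwin, G.; and Pettie, S. 2018. A hierarchy of lower bounds for sublinear additive spanners. *SIAM J. Comput.*
* Aingworth, D.; Chekuri, C.; Indyk, P.; and Motwani, R. 1999. Fast estimation of diameter and shortest paths (without matrix multiplication). *SIAM J. Comput.*
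* Bacci, G.; Bacci, G.; Larsen, K. G.; and Mardare, R. 2013. On-the-fly exact computation of bisimilarity distances. *TACAS*.
* Bonchi, F.; König, B.; and Petrişan, D. 2018. Up-to techniques for behavioural metrics via fibrations. *CONCUR*.
* Calo, S.; Jonsson, A.; Neu, G.; Schwartz, L.; and Segovia-Aguas, J. 2024. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056.
* Castro, P. S. 2020. Scalable methods for computing state similarity in deterministic Markov Decision Processes. *AAAI*.
* Castro, P. S.; Kastner, T.; Panangaden, P.; and Rowland, M. 2021. MICo: Improved representations via sampling-based state similarity for Markov decision processes. *NeurIPS*.
* Comanici, G.; Panangaden, P.; and Precup, D. 2012. On-the-fly algorithms for bisimulation metrics. *QEST*.
* Deng, M.; Kirkpatrick, Y.; Rong, V.; Vassilevska Williams, V.; and Zhong, Z. 2022. New additive approximations for shortest paths and cycles. *ICALP*.
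* Dor, D.; Halperin, S.; and Zwick, U. 2000. All-pairs almost shortest paths. *SIAM J. Comput.*
* Elkin, M., and Peleg, D. 2004. $(1+\epsilon,\beta)$-spanner constructions for general graphs. *SIAM J. Comput.*
* Ferns, N.; Panangaden, P.; and Precup, D. 2004. Metrics for finite Markov decision processes. *UAI*.
* Hopcroft, J., and Karp, R. 1971. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University.
* Impagliazzo, R., and Paturi, R. 2001. On the complexity of $k$-SAT. *JCSS*.
* Indyk, P. 2001. On approximate nearest neighbors under $\ell_\infty$ norm. *JCSS*.
* Suilen, M., and Pérez, G. A. 2026. On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748.
* *The complete computational complexity of discounted robust Markov decision processes.* 2026. arXiv:2612.22698.
* Thorup, M., and Zwick, U. 2006. Spanners and emulators with sublinear distance errors. *SODA*.
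* Vassilevska Williams, V.; Xu, Y.; Xu, Z.; and Zhou, R. 2024. New bounds for matrix multiplication: from alpha to omega. *SODA*.
* Wehar, M. 2016. *On the Complexity of Intersection Non-Emptiness Problems*. Ph.D. dissertation, University at Buffalo.
* Woodruff, D. 2010. Additive spanners in nearly quadratic time. *ICALP*.

## Appendix: Proofs of the theoretical results

### Proof of Lemma 1

Each label is a partial sum in (1) for an edge of $G$ and a sequence of actions. This proves the first assertion.

Suppose the algorithm accepts. Then:

* (i) every edge of $F_j$, with underlying states $u,v$, satisfies $\gamma^j|\mathcal R(u,a)-\mathcal R(v,a)|\le\tau$ for all $a$;
* (ii) the counters at the ends of an edge $e$ of $G_j$ differ, modulo $Q$, by an integer of absolute value at most $D(e)/\theta+j\le\kappa$.

In (ii) we used that rounding changes each difference by less than one.

Take $s\ne t$ with $h=\mathrm{dist}_G(s,t)\le L-bT$. Fix actions attaining (1), and choose $\sigma_j$ so that $\sigma_j(\mathcal R(s_j,a_j)-\mathcal R(t_j,a_j))\ge0$. Apply these moves to $(s,0)$ and $(t,0)$.

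A move sends each edge of $F_j$ to an edge or a single vertex of $G_{j+1}$. By induction, the two images at time $j$ are within distance $h+bj$ in $G_j$. For $j<T$ they are also within distance $h+b(j+1)\le L$ in $F_j$.

Let $Y_j$ be the difference of their counters, computed in $\mathbb Z$. We claim that

$$|Y_j|\le\kappa(h+bj).$$

This holds for $j=0$. Assume it for $j$. Summing (i) along the path in $F_j$ gives $|Y_{j+1}-Y_j|\le L\tau/\theta+1\le\kappa L$, so $|Y_{j+1}|\le2\kappa L$. Summing (ii) along the path in $G_{j+1}$ shows that $Y_{j+1}$ is congruent modulo $Q$ to an integer of absolute value at most $\kappa(h+b(j+1))\le\kappa L$. Since $Q>3\kappa L$, the two integers are equal, which proves the claim.

Undoing the rounding,

$$d_T(s,t)\le\theta(Y_T+T)\le(\tau+2\theta T)(h+bT)=(1+\varepsilon)\tau(h+bT).$$

For an arbitrary finite $h$, cut a shortest path into pieces of length at most $L-bT$. As $L-bT\ge bT/\varepsilon$, at most $1+\varepsilon h/(bT)$ pieces are needed. The triangle inequality gives $d_T(s,t)\le(1+\varepsilon)\tau(h+\varepsilon h+bT)$. ∎

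### Proof of Lemma 2

Given at most $\nu$ vertex sets, each of size at least $r$, the greedy algorithm finds $\tilde O(\nu/r)$ vertices meeting all of them, in time nearly linear in their total size. We use this three times.

* Choose $U$, of size $\tilde O(\mu)$, containing a neighbour of every vertex of degree at least $\nu/\mu$. Call such vertices *heavy*.
* Choose $\tilde O(\nu/\mu)$ centres, including a neighbour of every vertex of degree at least $\mu$. Assign each such vertex to one adjacent centre. The vertices assigned to a centre form a *cluster*.
* Call a cluster *wide* if its members have more than $B$ distinct neighbours in total. Choose $X$, of size $\tilde O(\nu/B)$, meeting the neighbourhood of every wide cluster.

Every vertex of a wide cluster is within distance three of $X$. Let $V'$ be the set of vertices outside the wide clusters. The output $F$ consists of:

1. all edges with an endpoint that is not heavy;
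2. one edge from each heavy vertex to $U$;
3. a breadth-first tree from each vertex of $X$;
4. for each $u,u'\in U$, a shortest walk from $u$ to $u'$ with nonempty interior contained in $V'$, if its length is at most $L+2$.

Since $B\ge\mu$ and $\mu=O(\sqrt\nu)$, the size is $\tilde O(\nu^2/\mu+\nu^2/B+L\mu^2)=\tilde O(L\nu^2/\mu)$.

*Error.* Consider a shortest path of length at most $L$. If it meets a wide cluster, a tree from item 3 connects its endpoints with error at most six. If it has no heavy vertex, item 1 contains it. In the remaining case the path lies in $V'$. Let $v,v'$ be its first and last heavy vertices, and let $u,u'$ be their neighbours from item 2. Item 4 joins $u$ to $u'$ with length at most $\mathrm{dist}(v,v')+2$. Item 1 contains the parts before $v$ and after $v'$. The error is at most four.

*Time.* Items 1–3 take $\tilde O((m+\nu)\nu/B)$ time. For item 4, run $L+1$ rounds of breadth-first search inside $V'$, simultaneously for all $u\in U$, starting from the neighbours of each $u$. A round multiplies the adjacency matrix of $V'$ by a Boolean matrix with $|U|$ columns.

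Rows of degree less than $\mu$ cost $\tilde O(\nu\mu^2)$ in total. Every other row belongs to a cluster that is not wide. Split these clusters into $\tilde O(\nu/\mu)$ groups of at most $\mu$ rows. Each group has at most $B$ nonzero columns, so it needs $\tilde O(B/\mu)$ products of $\mu\times\mu$ matrices. The cost per round is

$$\tilde O(\nu B\mu^{\omega-2})=\tilde O(\nu\mu^2).$$

Finally, recover each of the $\tilde O(\mu^2)$ walks backwards from the computed distances. Scanning one adjacency list per step takes $O(L\nu)$ time per walk. ∎

### Proof of Lemma 3

Let $V_0$ be the vertex set. For $i<k$, form $V_{i+1}$ by keeping each vertex of $V_i$ independently with probability $1/\Delta_i$. Put $V_{k+1}=\emptyset$. For $x\in V_i$ define

$$C_i(x)=\{u:\mathrm{dist}(u,x)<\mathrm{dist}(u,V_{i+1})\}.$$

The output $F$ contains every edge $(u,v)$ with $u\in C_0(v)$. For each $1\le i\le k$ it also contains a breadth-first forest rooted at $V_i$, and a shortest path between every $x,y\in V_i$ with $x\in C_i(y)$ and $\mathrm{dist}(x,y)\le2q^i$.

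*Size and time.* For $i<k$, condition on $V_i$ and list it by distance from a vertex $u$. Only vertices preceding the first member of $V_{i+1}$ can have $u\in C_i(x)$. Their expected number is at most $\Delta_i$. For $i=k$ there are at most $|V_k|$ such vertices, with expectation $\Delta_k$, and the expected number of distinct pairs in $V_k$ is at most $\Delta_k^2$. Level $i$ therefore contributes at most $\nu\Delta_i/(\Delta_0\cdots\Delta_{i-1})$ paths in expectation.

By the triangle inequality, $C_i(x)$ contains every shortest path from one of its members to $x$. It can thus be found by a search that scans only the edges at its members. Level $i\ge1$ takes expected time $O((m+\nu)\Delta_i)$, apart from writing the paths. Level zero takes one scan of the edges.

*Error.* We prove by induction that if $\mathrm{dist}(u,v)\le q^i$, then

$$\mathrm{dist}_F(u,v)\le\mathrm{dist}(u,v)+8iq^{i-1}\quad\text{or}\quad\mathrm{dist}(u,V_{i+1})\le2q^i .$$

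For $i=0$, an omitted edge $(u,v)$ has $\mathrm{dist}(u,V_1)\le1$.

For $i\ge1$, split a shortest path into at most $q$ segments of length at most $q^{i-1}$. Call a segment good if it satisfies the first alternative at level $i-1$. The good segments have total error at most $8(i-1)q^{i-1}$, so we are done if all are good.

Otherwise let $u'$ be the start of the first bad segment and $v'$ the end of the last. By induction, applied in both directions, their roots $x,y\in V_i$ in the forest are within distance $\rho=2q^{i-1}$ of them. Hence

$$\mathrm{dist}(x,y)\le\mathrm{dist}(u',v')+2\rho\le2q^i .$$

If $x\in C_i(y)$, the route through $x$ and $y$ lies in $F$ and adds error at most $4\rho=8q^{i-1}$. If not, $\mathrm{dist}(x,V_{i+1})\le\mathrm{dist}(x,y)$, and so $\mathrm{dist}(u,V_{i+1})\le q^i+3\rho\le2q^i$.

At level $k$ the second alternative is impossible. ∎

### Proof of Theorem 1

Run Algorithm 1, whose graphs have $\nu=nQ=O(nLT/\varepsilon)$ vertices, and apply Lemma 1. Note that $G_{j+1}$ has at most $2A$ times as many edges as $F_j$.

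For (a), use Lemma 2 with $L=\lceil6T(1+1/\varepsilon)\rceil$. Every $G_j$ has $O^*(A\nu^2/\mu)$ edges. Since $\mu^{7-\omega}\ge\nu^2$, a round costs

$$O^*\big(A\nu^3/\mu^{5-\omega}+\nu\mu^2\big)=O^*(A\nu\mu^2)=O^*\big(An^{1+4/(7-\omega)}\big).$$

The exponent is less than $1.87$.

For (b), use Lemma 3 with $q=\lceil16kT/\varepsilon\rceil$, $\Delta_0=\nu^{1/(2k+1)}$, and $\Delta_i=\Delta_0^2$ for $i\ge1$. Then $(1+1/\varepsilon)bT\le q^k=L$ and $bT=O(T^k/\varepsilon^{k-1})$. Every $G_j$ has $O^*(A\nu\Delta_0)$ edges in expectation. Each round uses fresh randomness, so it costs $O^*(A\nu\Delta_0^3)$ in expectation. ∎

### Proof of Theorem 2

Let $G$ be the single edge $(s,t)$. We first obtain a coarse estimate. Propagate $G$ for $T$ rounds without counters or tests, taking $F_j$ to be a spanning forest of $G_j$. Let $\Lambda$ be the largest value of $\gamma^j|\mathcal R(u,a)-\mathcal R(v,a)|$ over all $j<T$, edges $(u,v)$ of $F_j$, and actions $a$.

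Every edge of $F_j$ is reachable from $(s,t)$ in $j$ steps, and every pair so reachable is connected in $F_j$. Hence $\Lambda\le d_T(s,t)\le nT\Lambda$.

If $\Lambda=0$, return zero. Otherwise apply Theorem 1 with $\varepsilon=1$ and $\tau=\Lambda,2\Lambda,4\Lambda,\dots$ until it accepts. This takes $O(\log(nT))$ runs. The first accepted $\tau$ satisfies

$$\tau/2\le d_T(s,t)\le4\tau(1+\beta).$$

Return the right-hand side. ∎

### Proof of Lemma 4

We use the Frobenius inner product and norm. Compatibility implies $\|x\Pi\|=\|z\Pi\|$ for every matrix $\Pi$, and therefore

$$\langle z\Pi,\ x\Pi-z\Pi\rangle=-\tfrac12\|x\Pi-z\Pi\|^2.\tag{2}$$

In particular, $z^\top z$ and $(x\Pi)^\top z$ determine whether $x\Pi=z\Pi$.

For $k=1$, let $\ell=1$ and let $\Pi_0,\Pi_1$ select the two columns. Put

$$h_0=\mathbf 1[x\Pi_0\ne z\Pi_0],\qquad h_1=\mathbf 1[x\Pi_1=z\Pi_1].$$

We have $(h_0,h_1)=(0,1)$ only when $x=z$. All four properties follow.

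Assume the construction for $k$, and write $g=q^{k-1}$. Split compatible matrices with $2^{k+1}$ columns into halves, $x=(y,v)$ and $z=(\tilde y,\tilde v)$. The pair $v,\tilde v$ is compatible. Define two *steps*, each with $2^k$ columns,

$$e=(v\Pi_0,\,0),\qquad f=(0,\,v\Pi_\ell),$$

and the walk

$$W_0=y,\qquad W_{2j+1}=W_{2j}+e,\qquad W_{2j+2}=W_{2j+1}+f\qquad(0\le j<q).$$

Define $\tilde e,\tilde f,\tilde W_i$ from $z$ in the same way, and set

$$u_i=\langle\tilde e+\tilde f,\ W_i-\tilde W_i\rangle .$$

The two steps occupy disjoint columns. By (2), $u_{i+1}-u_i$ equals $-\frac12\|e-\tilde e\|^2$ for even $i$ and $-\frac12\|f-\tilde f\|^2$ for odd $i$.

Call the index $i$ *exact* if $W_i=\tilde W_i$, in which case $u_i=0$. Otherwise call it *high* if $u_i\ge0$ and *low* if $u_i<0$.

The new line has a block for each $i=0,\dots,2q$. An even block has one position, and an odd block has $\ell+1$ positions. Their offsets are:

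* $qg$ throughout a high block, and $0$ throughout a low block;
* $jg$ in an exact block $2j$;
* $jg+h_p(v,\tilde v)$ at position $p$ of an exact block $2j+1$.

Between consecutive blocks insert $qg$ connecting positions. Let $h^-$ be the last offset of the earlier block and $h^+$ the first offset of the later one. The $c$-th connecting position has offset $\max(h^+,h^--c)$.

All offsets lie in $\{0,\dots,q^k\}$. The length of the new line is $q(\ell+2+2q^k)\le4(k+1)q^{k+1}$.

*The matrices, and property 4.* We specify each new matrix by the linear image of $x$ that it produces.

| Position | Image of $x$ |
|---|---|
| block $2j$ | $W_{2j}$ |
| between blocks $2j$ and $2j+1$ | $(W_{2j},\ v\Pi_0)$ |
| position $p$ of block $2j+1$ | $(W_{2j+1},\ v\Pi_p)$ |
| between blocks $2j+1$ and $2j+2$ | $(W_{2j+1},\ v\Pi_\ell)$ |

Each image has at most $2^{k+1}-1$ columns, and coefficients in $[0,q^k]$. The type of block $i$ is determined by $z^\top z$ and $W_i^\top z$. The inner offset is available by induction. The image at a connecting position linearly determines both adjacent points of the walk, and it includes the image needed for the adjacent inner offset. This proves property 4.

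*Properties 1 and 2.* The images at the ends are $W_0=y$ and $W_{2q}=y+q(v\Pi_0,v\Pi_\ell)$. They have $2^k$ columns each, and by induction they determine $(y,v)$. If the first agrees with the claim, block $0$ is exact and has offset $0$. If the second agrees, block $2q$ is exact and has offset $qg$.

*Property 3.* Suppose $x\ne z$. Offsets are constant within high and low blocks. If some block is exact, then $v\ne\tilde v$, since otherwise $W_i=\tilde W_i$ would also force $y=\tilde y$. The inductive property 3 therefore applies within exact odd blocks.

It remains to show that $h^-\ge h^+$ between blocks $i$ and $i+1$. The connecting positions then descend from $h^-$ to $h^+$ in steps of zero or one.

Suppose the step from $i$ to $i+1$ equals the claimed step. Then $W-\tilde W$ and $u$ do not change, so the two blocks have the same type. If they are high or low, $h^-=h^+$. If they are exact, the inductive property 2 gives $h_0(v,\tilde v)=0$ for an $e$-step and $h_\ell(v,\tilde v)=g$ for an $f$-step. Again $h^-=h^+$.

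Suppose instead that the steps differ, so that $u_{i+1}<u_i$. If $u_{i+1}<0$, then $h^+=0$. Otherwise $u_i>0$, so block $i$ is high and $h^-=qg$. In both cases $h^-\ge h^+$. ∎

### Proof of Theorem 3

Take a formula of fixed clause width with $N$ variables and $M=\mathrm{poly}(N)$ clauses. After adding $O(\sqrt N)$ unused variables, we may assume $N=2^kr^2$ for an integer $r$. Identify an assignment with an $r\times2^k$ matrix of $r$-bit nonnegative integers.

*One stage.* Fix $q$, take the objects of Lemma 4, and let $\lambda\ge\ell$. A stage has one entry state for each position $p\in\{0,\dots,\lambda\}$. Positions $p>\ell$ use $\Pi_p=\Pi_\ell$ and $h_p=h_\ell$. The stage lasts $K=(M+1)N$ steps and pays no reward.

The first $N$ binary actions spell an assignment $x$, row by row. The remaining actions spell $M$ assignments, stacked into a matrix $z$. Let $\bar x$ be the stack of $M$ copies of $x$. Call the actions *valid* if $\bar x$ and $z$ are compatible and, for every $i$, the $i$-th assignment in $z$ satisfies the $i$-th clause. Validity does not depend on $p$. The stage ends at position

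$$\begin{cases}p+2h_p(\bar x,z)&\text{if the actions are valid,}\\ p&\text{otherwise.}\end{cases}$$

This position lies in $\{0,\dots,\lambda+2q^{k-1}\}$.

If the formula is unsatisfiable, valid actions have $z\ne\bar x$. By property 3, every action sequence then induces a $1$-Lipschitz map on positions. If $x$ satisfies the formula, the actions with $z=\bar x$ are valid. By property 2, they send $0$ to $0$ and $\lambda$ to $\lambda+2q^{k-1}$.

*Number of states.* Suppose $q$ and $\lambda$ are polynomial in $N$. While reading $x$, the state stores $x\Pi_p$ and accumulates $x^\top x$. While reading $z$, it accumulates $z^\top z$ and $(\bar x\Pi_p)^\top z$, using the stored rows. It also holds the time, the position, the row being read, and two bits for checking the clauses. By property 4 and the identity $\bar x^\top\bar x=Mx^\top x$, this determines the final position.

The matrix $x\Pi_p$ has at most $r(2^k-1)$ entries, each of $r+O(\log N)$ bits. Everything else takes $O(r)$ bits. A stage therefore has

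$$2^{(1-2^{-k})N+o(N)}\tag{3}$$

states, and each transition can be computed in time $\mathrm{poly}(N)$.

*Iteration.* Concatenate $J=K^C$ stages, where $C$ is a large integer constant. Start with $\lambda_0=4k$. At length $\lambda_j$, use the largest $q$ with $4kq^k\le\lambda_j$, and put $\lambda_{j+1}=\lambda_j+2q^{k-1}$.

A given $q$ is used while $\lambda_j$ lies in an interval of length $4k((q+1)^k-q^k)$. This length is between $4kq^{k-1}$ and $4k2^kq^{k-1}$. So no value of $q$ is skipped, and each is used $O(1)$ times. Hence $\lambda_J=\Theta(J^k)$. All parameters are polynomial in $N$, so (3) also bounds the size $n$ and the construction time of the whole MDP.

After the last stage, position $p$ pays $p/\lambda_J$ once and enters an absorbing state with zero reward. Let $T=JK+1$, so that $d_T=d_\sim$. Let $s,t$ be the initial positions $0$ and $4k$. By (1),

$$d_T(s,t)=\gamma^{T-1}\ \text{ if the formula is satisfiable},\qquad d_T(s,t)\le\gamma^{T-1}\frac{4k}{\lambda_J}\ \text{ otherwise}.$$

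The ratio of these bounds is $\Omega(T^{kC/(C+1)})$, which exceeds $T^{k-\eta}$ for large $C$ and $N$. An approximation as in the statement would therefore decide satisfiability in time

$$2^{(1-\eta(1-2^{-k}))N+o(N)}+2^{(1-2^{-k})N+o(N)}.$$

The saving in the exponent is independent of the clause width, contradicting SETH. ∎

### Proof of Theorem 4

Use the preceding stages with $k=1$, so that $n=2^{N/2+o(N)}$ and $\lambda_J=4+2J$. Set $H=NJK$ and $c=\lceil H\ln H/\lambda_J\rceil$. After the last stage, position $p$ pays reward one for $pc$ steps and zero thereafter. This adds polynomially many states.

If the formula is unsatisfiable, the final positions differ by at most four. Then

$$d_\sim(s,t)\le4c=O(NK\log H),$$

which is at most $H^\eta$ for large $C$ and $N$. If it is satisfiable, then for large $N$

$$d_\sim(s,t)\ge\gamma^{JK}\big(1-\gamma^{c\lambda_J}\big)H\ge(1-1/N)(1-1/H)H\ge(1-\eta)H .$$

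Since $H=\mathrm{poly}(N)$, the assumed algorithm would decide satisfiability in time $2^{(1-\eta/2)N+o(N)}$. ∎

### Proof of Theorem 5

Use a stage with $k=1$ and $\lambda=1$. It takes positions $0,1$ into $\{0,1,2,3\}$. The largest achievable gap is $g=3$ if the formula is satisfiable, and $g=1$ otherwise.

Follow each stage by one random step with zero reward. Under either action, position $p$ enters position $1$ of the next stage with probability $p/3$, and position $0$ otherwise. After $J=K^C$ repetitions, position $p\in\{0,1\}$ pays $p$ once and is absorbed. Put $T=J(K+1)+1$, so that $d_T=d_\sim$.

Let $D_j$ be the distance between positions $0$ and $1$ after $j$ repetitions, so that $D_J=1$. The transport cost between the random steps from $p$ and $p'$ is $|p-p'|D_{j+1}/3$. Consequently

$$D_j=\gamma^{K+1}\frac g3D_{j+1},\qquad D_0=\gamma^{T-1}\Big(\frac g3\Big)^J .$$

The two cases differ by a factor $3^J$, which exceeds $2^{T^{1-\eta}}$ for large $C$ and $N$. As $n=2^{N/2+o(N)}$ and $T=\mathrm{poly}(N)$, the assumed approximation would contradict SETH. ∎
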